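\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Rate}{\mathcal{R}_n}
\newcommand{\Mm}{\mathcal{M}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\allowdisplaybreaks

\title{Optimal Generalization by Early Stopping:\\ The Bias Potential Model}
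\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias potential model learns a distribution by gradient flow on the likelihood of a random feature potential.
For $n$ samples in dimension $d$ and a target potential of norm $R$, Yang and E showed that early stopping gives a KL error of order $R(\log d/n)^{1/4}$.
We prove that the same algorithm reaches $CR^{\frac{2d}{2d+3}}n^{-\frac{d+3}{2d+3}}$ once $n\geq\max(R^{-2},R^{2+6/d})$, and that no estimator has a better rate in $n$ or $R$.
The constant $C$ does not depend on the dimension, the norm, the base distribution or the feature distribution.
The rate follows from an oracle inequality with absolute constants, valid at every training time for every exponential family with a bounded kernel, even when the target lies outside the model.
\end{abstract}

\section{Introduction}

An expressive distribution-learning model that is trained for long enough returns its own training samples, so its accuracy has to be measured at an intermediate time. The bias potential model is one of the few for which this has been done. Let $Q_*$ be a target whose potential is at RKHS distance $R$ from the initialization, and let $Q_t^{(n)}$ be the model trained for time $t$ on $n$ samples. The main theorem of Yang and E \cite[Theorem 3.3]{YE} states that with probability $1-\delta$,
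\begin{equation}
\label{eq:YE}
KL\big(Q_*\|Q_t^{(n)}\big)\leq \frac{R^2}{2t}+\frac{8\sqrt{2\log 2d}+2\sqrt{2\log(2/\delta)}}{\sqrt n}\,t .
\end{equation}
The best choice of $t$ gives the rate $n^{-1/4}$. This estimate leaves three questions open.
\begin{enumerate}
\item The true rate:

The errors measured in \cite{YE} decay much faster than $n^{-1/4}$. General tools for gradient methods now give $R/\sqrt n$ (see below), but this is still not the optimal rate in any fixed dimension.

\item The constants:

Rates beyond $n^{-1/2}$ rely on the curvature of the loss, which can vary by a factor exponential in $R$ over a ball of radius $R$. They also rely on spectral estimates whose constants depend on $d$. A faster rate with such constants would lose the main merit of (\ref{eq:YE}), which is that it says something about complicated targets in high dimension.

\item Other targets:

The bound (\ref{eq:YE}) is void if the potential is outside the RKHS, and it does not improve if the target is unusually easy to fit.
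\end{enumerate}

We address all three without changing the model or the training rule.
\begin{itemize}
\item For $t\leq n$ and fixed $\delta$, the second term of (\ref{eq:YE}) can be replaced by $C(\N(t)+1)/n$, where $\N$ is the effective dimension of the kernel. There is no condition on $R$, and the bound extends to $t>n$ and to targets outside the model (Theorem \ref{thm:main}).
\item ReLU features always satisfy $\N(t)\leq Ct^{d/(d+3)}$. For $n\geq\max(R^{-2},R^{2+6/d})$, the early-stopping error is therefore at most an absolute constant times
\begin{equation}
\label{eq:rate}
\Rate:=R^{\frac{2d}{2d+3}}\,n^{-\frac{d+3}{2d+3}}=\frac{R}{\sqrt n}\,(nR^2)^{-\frac{3}{4d+6}} .
\end{equation}
This rate is minimax optimal (Theorem \ref{thm:lower}), and it can be reached without knowing $R$ (Proposition \ref{prop:holdout}).
\item The test error follows the error curve of the flow trained on the population loss, whatever that curve is (Theorem \ref{thm:track}).
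\end{itemize}

Section \ref{sec:model} recalls the model and bounds its effective dimension. Section \ref{sec:dynamics} states the results on training. Their proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:discussion} lists what remains open.

Notation: $C,c>0$ are absolute constants that may change from line to line, while $C_d,c_d$ may depend on $d$. We have not tried to optimize them. Bold letters are vectors, $\mathbf e_i$ is the $i$-th coordinate vector, and $\tilde\x=(\x,1)$. We write $\E_{Q-Q'}=\E_Q-\E_{Q'}$. A bare $\E$ and the norm $\|\cdot\|_{L^p}$ refer to the randomness of the sample. The Hellinger distance is defined by $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, so that $H^2\leq KL$.

\subsection{Related works}
\begin{itemize}
\item Bias potential model: The model originates in enhanced sampling \cite{VP}. Its training was analyzed in \cite{YE}; see also \cite{Yang}. With an explicit norm constraint in place of early stopping, \cite{YE} obtains the error $R\sqrt{\log d/n}$.

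\item Early stopping: The basic inequalities of \cite{PZTT} give $n^{-1/2}$ rates for gradient descent on generalized linear models. The same argument gives $R/\sqrt n$ for our model, and we regard that rate as known. Faster rates have been proved for supervised learning under curvature or variance conditions on the loss \cite{RWY,WYW,VKR,SLS}. We follow \cite{VKR} in combining an energy inequality with an offset complexity, a notion due to \cite{LRS}.

\item Exponential family: Fast rates for sieve and penalized likelihood estimators are classical \cite{Sil,BS,GQ}, with constants that depend on the target. Score matching is treated in \cite{SFGHK}. The closest result we know of is \cite{MOBR}, which bounds the excess risk of a ridge-penalized self-concordant loss by a bias term plus $\N/n$. With penalty $1/t$, its general bound asks for $t\N(t)\lesssim n$, and its constants can be exponential in $R$ unless the bias is small, as under a source condition. The two error terms balance at $t\N(t)\asymp nR^2$. Our bound needs neither restriction and concerns the unpenalized training trajectory. The leave-one-out step in our proof is inspired by the stability argument in local norms of \cite{KorenLevy}.

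\item ReLU features: The spectrum of the ReLU kernel on the sphere was computed in \cite{Bach}, and the exponent $\frac{d+3}{2d+3}$ is familiar from regression with shallow networks \cite{YZ}. The idea of partitioning into cells on which most neurons are linear appears in \cite{Mat,SX}. We combine it with Haussler's theorem \cite{Hau} to get a constant that is uniform over dimensions and distributions.
\end{itemize}

\section{Bias Potential Model}
\label{sec:model}

Our setting is that of \cite[Section 3.2]{YE}, except that we allow more general targets.

\subsection{Distribution representation}

Fix any base distribution $P$ on $X=[-1,1]^d$. A potential $V$ generates the distribution
\[
Q=\frac1Ze^{-V}P,\qquad Z=\E_P[e^{-V}].
\]
The target $Q_*$ is any distribution with $KL(Q_*\|P)<\infty$, and $Q_*^{(n)}$ is the empirical distribution of $n$ independent samples $\x_1,\dots,\x_n$ from it.

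\subsection{Training objective}

The population loss and the empirical loss are
\[
L(V)=\E_{Q_*}[V]+\log\E_P[e^{-V}],\qquad L^{(n)}(V)=\E_{Q_*^{(n)}}[V]+\log\E_P[e^{-V}] .
\]
The test error differs from the first by a constant: $KL(Q_*\|Q)=L(V)+KL(Q_*\|P)$.

\subsection{Function representation}

Let $\sigma$ be the ReLU and let $\rho_0$ be any distribution on $\{\w\in\R^{d+1}:\|\w\|_1\leq1\}$. Finitely many neurons correspond to a discrete $\rho_0$. Define $\phi(\x)\in L^2(\rho_0)$ by $\phi(\x)(\w)=\sigma(\w\cdot\tilde\x)$, so that $\|\phi(\x)\|\leq1$. A parameter $a\in L^2(\rho_0)$ gives the potential
\[
V[a](\x)=\lb a,\phi(\x)\rb=\E_{\rho_0}\big[a(\w)\sigma(\w\cdot\tilde\x)\big],
\]
with distribution $Q[a]$ and partition function $Z[a]$. These potentials form the RKHS $\HH$ of the kernel $k(\x,\x')=\lb\phi(\x),\phi(\x')\rb$, with norm $\|V\|_\HH=\min\{\|a\|:V[a]=V\}$.

Let $\lambda_1\geq\lambda_2\geq\dots$ be the eigenvalues of $\E_{Q_*}[\phi\otimes\phi]$. The nonzero ones are those of the integral operator of $k$ on $L^2(Q_*)$. We use the following version of the effective dimension \cite{CDV}:
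\[
\N(t)=\sum_j\min(1,t\lambda_j).
\]
Since $\sum_j\lambda_j\leq1$, we have $\N(t)\leq t$. The piecewise linearity of $\sigma$ gives more.

\begin{proposition}[Effective dimension]
\label{prop:dim}
For every $d$, $\rho_0$, $Q_*$ and $t>0$, we have $\N(t)\leq Ct^{\frac{d}{d+3}}$.
\end{proposition}

\subsection{Training rule}

Regard the losses as functions of $a$, and write
\[
\Err(a)=KL(Q_*\|Q[a]),\qquad \xi=\E_{Q_*-Q_*^{(n)}}[\phi],\qquad\text{so that}\quad L^{(n)}(a)=L(a)-\lb\xi,a\rb .
\]
The Hessian of either loss is the covariance of $\phi$ under $Q[a]$. Both losses are therefore convex with Lipschitz gradients, and the flows
\[
\frac{d}{dt}a_t=-\nabla L(a_t),\qquad \frac{d}{dt}a_t^{(n)}=-\nabla L^{(n)}(a_t^{(n)})
\]
exist for all time. They start from the same deterministic $a_0$. We set $V_0=V[a_0]$, $Q_t=Q[a_t]$ and $Q_t^{(n)}=Q[a_t^{(n)}]$.

\section{Training Dynamics}
\label{sec:dynamics}

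\subsection{Trainability}

On the optimization side we use a classical energy inequality for convex gradient flows; see \cite{Bre,PZTT}. It refines the Lyapunov argument of \cite{YE}.

\begin{lemma}
\label{lem:energy}
Let $z_t$ be a gradient flow of a convex $C^2$ function $f$ on a Hilbert space. For every $b$ and $t>0$,
\begin{align}
t\big(f(z_t)-f(b)\big)+\frac12\|z_t-b\|^2+\frac{t^2}2\|\nabla f(z_t)\|^2&\leq\frac12\|z_0-b\|^2, \label{eq:energy1}\\
\frac32\big(f(z_t)-f(b)\big)+\frac{3}{8t}\|z_t-b\|^2&\leq\frac{\|z_0-b\|^2}{2t}. \label{eq:energy2}
\end{align}
\end{lemma}

\subsection{Generalization ability}

For $p\geq1$, define the sampling error
\[
\Delta_p(t)=\frac1n\Big(\N_n(t)+p+\frac{t}{n}\,p^2\Big),\qquad
\N_n(t)=\begin{cases}\N(t),&t\leq n,\\ \frac tn\,\N(n),&t>n.\end{cases}
\]
It is nondecreasing in $t$.

\begin{theorem}[Generalization ability]
\label{thm:main}
Let $n\geq1$, $t>0$, $\delta\in(0,1)$ and $p=\log(e/\delta)$. With probability at least $1-\delta$,
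\[
KL\big(Q_*\|Q_t^{(n)}\big)\leq\inf_{b\in L^2(\rho_0)}\Big\{2KL\big(Q_*\|Q[b]\big)+\frac{\|b-a_0\|^2}{2t}\Big\}+C\Delta_p(t).
\]
In particular, if $Q_*$ is generated by $V_*\in\HH$, then
\begin{equation}
\label{eq:main}
KL\big(Q_*\|Q_t^{(n)}\big)\leq\frac{\|V_*-V_0\|_\HH^2}{2t}+C\Delta_p(t).
\end{equation}
Both bounds also hold in expectation, with $p=1$.
\end{theorem}

The first term of (\ref{eq:main}) is the same as in (\ref{eq:YE}). For $t\geq1$ and $p\leq n$, even the crude bound $\N_n(t)\leq t$ makes the second term $O(tp/n)$, in place of a term of order $t\sqrt{(\log d+p)/n}$. Proposition \ref{prop:dim} then takes us past the Monte-Carlo rate.

\begin{corollary}
\label{cor:rate}
Suppose that $Q_*$ is generated by $V_*\in\HH$ with $\|V_*-V_0\|_\HH\leq R$, and that
\begin{equation}
\label{eq:range}
n\geq\max\big(R^{-2},R^{2+6/d}\big).
\end{equation}
Stop at $T=(nR^2)^{\frac{d+3}{2d+3}}$. Then $\E\,KL(Q_*\|Q_T^{(n)})\leq C\Rate$, and with probability at least $1-\delta$,
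\[
KL\big(Q_*\|Q_T^{(n)}\big)\leq C\Big(R^{\frac{2d}{2d+3}}\,n^{-\frac{d+3}{2d+3}}+\frac{\log^2(e/\delta)}{n}\Big).
\]
If instead $n<R^{2+6/d}$, stopping at $T=Rn^{\frac{d+6}{2d+6}}$ gives an expected error of at most $CRn^{-\frac{d+6}{2d+6}}$.
\end{corollary}

The term $R^2/2t$ is a worst-case bound on the error of the population flow. The next result replaces it by the actual error.

\begin{theorem}[Comparison with the population flow]
\label{thm:track}
In the setting of Theorem \ref{thm:main}, let
\[
\Gamma=\Delta_p(t)+\frac pn\int_0^tKL(Q_*\|Q_s)\,ds .
\]
With probability at least $1-\delta$,
\[
KL(Q_*\|Q_{2t})-C\Gamma\ \leq\ KL\big(Q_*\|Q_t^{(n)}\big)\ \leq\ 2KL(Q_*\|Q_{t/2})+C\Gamma .
\]
If $Q_*$ is generated by $V_*\in\HH$, the integral in $\Gamma$ is at most $\frac12\|V_*-V_0\|_\HH^2$.
\end{theorem}

For example, if the population error is $O(t^{-\beta})$ with $\beta>1$, early stopping gives $O\big(n^{-\frac{\beta(d+3)}{\beta(d+3)+d}}\big)$. If it decays exponentially, early stopping gives $O(n^{-1}\log n)$. The experiments of \cite{YE} suggested exponential decay, and the rate anticipated there for this case was $O(n^{-1/2}\log n)$.

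Both theorems rest on two facts. Put
\[
\theta(z)=\min(z^2,|z|),\qquad \ell_{a,b}=\log\frac{dQ[a]}{dQ[b]} .
\]
\begin{enumerate}
\item Global curvature: The KL divergence controls the square of a log-density ratio only where the ratio is moderate. It controls $\theta$ of the log-ratio everywhere, with an absolute constant (Lemma \ref{lem:theta}).
\item Absorption of the sampling error: This weak curvature, together with the term $\|a-b\|^2/t$ supplied by Lemma \ref{lem:energy}, offsets the sampling error on the whole parameter space (Lemma \ref{lem:offset}). This is the main step of the paper.
\end{enumerate}

\begin{lemma}
\label{lem:theta}
If $Q,Q'$ have densities $q,q'$ with respect to $P$ and $q'>0$, then $\E_Q[\theta(\log(q'/q))]\leq3KL(Q\|Q')$. Moreover, for all $a,b$,
\[
\E_{Q_*}[\theta(\ell_{a,b})]\leq6\big(\Err(a)+\Err(b)\big).
\]
\end{lemma}

\begin{lemma}
\label{lem:offset}
For $t>0$ and a deterministic Borel set $A\subseteq X$, define the nonnegative random variable
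\[
Y_t(A)=\sup_{a,b\in L^2(\rho_0)}\Big\{\lb\xi,a-b\rb-\frac1{18}\E_{Q_*}\big[\one_A\theta(\ell_{a,b})\big]-\frac{2}{9t}\|a-b\|^2\Big\}.
\]
Then for every $p\geq1$,
\[
\|Y_t(A)\|_{L^p}\leq C\Big(\Delta_p(t)+\frac{pt}{n}\,Q_*(A^c)\Big).
\]
\end{lemma}

\begin{remark}[General kernels]
The proofs of Theorems \ref{thm:main} and \ref{thm:track} use only that $\phi$ is a measurable map into the unit ball of a separable Hilbert space. They apply to any exponential family with such a kernel, on any sample space.
\end{remark}

\subsection{Optimality}

Take $V_0=0$ and consider the minimax risk
\[
\Mm=\inf_{\hat Q}\ \sup_{\|V_*\|_\HH\leq R}\E\,KL(Q_*\|\hat Q).
\]
The estimator $\hat Q$ may use $P$, $\rho_0$ and $R$, and need not belong to the model. Under (\ref{eq:range}), Corollary \ref{cor:rate} gives $\Mm\leq C\Rate$ for all $P$ and $\rho_0$.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Assume (\ref{eq:range}).
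\begin{enumerate}
\item If $P$ is uniform on $[-1,1]^d$ and $\rho_0$ is uniform on the $l^1$ sphere, then $\Mm\geq c_d\Rate$.
\item There exist $P,\rho_0$ with $\Mm\geq c\,\Rate/d_0^2$, where $d_0=\min\big(d,\lceil\log(enR^2)\rceil\big)$.
\item If $d\geq4R\sqrt n$, there exist $P,\rho_0$ with $\Mm\geq c\,\Rate$.
\end{enumerate}
\end{theorem}

Part 1 concerns the standard example of \cite{YE}, and shows that both exponents in (\ref{eq:rate}) are sharp in every dimension. In parts 2 and 3, $P$ and $\rho_0$ may depend on $n$ and $R$. They show that a bound valid for all $P,\rho_0$ can improve on Corollary \ref{cor:rate} by at most a squared logarithm, and by at most a constant in very high dimension.

\subsection{Stopping rule}

The stopping time can be chosen from data. Let $\check L$ be the empirical loss of a second, independent sample of size $n$. Let $\mathcal T=\{1,2,4,\dots\}\cap[1,n]$ and $p=\log(e|\mathcal T|/\delta)$, and choose
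\[
\hat T\in\operatorname*{argmin}_{t\in\mathcal T}\Big\{\check L\big(a_t^{(n)}\big)+\frac{13p}{n}\big\|a_t^{(n)}-a_0\big\|\Big\}.
\]

\begin{proposition}[Adaptive stopping]
\label{prop:holdout}
With probability at least $1-\delta$,
\[
KL\big(Q_*\|Q_{\hat T}^{(n)}\big)\leq C\inf_{b,\ 1\leq t\leq n}\Big\{KL\big(Q_*\|Q[b]\big)+\frac{\|b-a_0\|^2}{t}+\Delta_p(t)\Big\}.
\]
If $\|V_*-V_0\|_\HH\leq R$ and (\ref{eq:range}) holds, the right side is at most $C(\Rate+p^2/n)$.
\end{proposition}

\subsection{Memorization}

In \cite[Proposition 3.7]{YE}, the trajectory is shown either to memorize the sample or to have several limit points. Lemma \ref{lem:energy} also rules out the second alternative.

\begin{proposition}[Memorization]
\label{prop:memo}
If $\HH$ is dense in the continuous functions on $X$, then almost surely $Q_t^{(n)}$ converges weakly to $Q_*^{(n)}$ as $t\to\infty$.
\end{proposition}

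\section{Proofs}
\label{sec:proofs}

We use two published results.
\begin{itemize}
\item Haussler's packing theorem \cite[Corollary 1]{Hau}: Let $\mu$ be a probability measure and $\epsilon\in(0,1]$. In a class of measurable sets of VC dimension at most $d$, any family whose pairwise distances $\mu(S\triangle S')$ exceed $\epsilon$ has at most $e(d+1)(2e/\epsilon)^d$ members.
\item Bousquet's inequality \cite{Bou}: Let $W=\sup_g\frac1n\sum_ig(\x_i)$, over a countable class of centered functions with $|g|\leq\beta$ and variance at most $v$. With probability at least $1-e^{-y}$,
\begin{equation}
\label{eq:bousquet}
W\leq\E W+\sqrt{\frac{2y(v+2\beta\,\E W)}{n}}+\frac{\beta y}{3n}\leq2\E W+\sqrt{\frac{2vy}{n}}+\frac{4\beta y}{3n}.
\end{equation}
\end{itemize}
The suprema over parameters below are of continuous functions on separable spaces, so they can be taken over countable sets.

\subsection{Estimating the Effective Dimension}

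\begin{proof}[Proof of Proposition \ref{prop:dim}]
For $\x\in X$, let $S_\x=\{\w\in\R^{d+1}:\w\cdot\tilde\x>0\}$. This class has VC dimension at most $d$. Indeed, for any $\w_0,\dots,\w_d$, the vectors $(\w_i\cdot\tilde\x)_i$ lie in an affine hyperplane of $\R^{d+1}$, say $\sum_i\gamma_i\,\w_i\cdot\tilde\x=\gamma$ for all $\x$. After a change of sign, either $\gamma<0$, or $\gamma=0$ and some $\gamma_i>0$. In both cases no $S_\x$ picks out exactly the $\w_i$ with $\gamma_i>0$.

Fix $\epsilon\in(0,1]$. Let $\rho_1$ be the law of $(\mathbf e_i,-\beta)$, where $i$ and $\beta$ are independent and uniform on $\{1,\dots,d\}$ and $[-1,1]$. Then $\rho_1(S_\x\triangle S_\y)=\|\x-\y\|_1/(2d)$. Apply Haussler's theorem to a maximal $\epsilon$-separated family for $\frac12(\rho_0+\rho_1)$. It gives at most $e(d+1)(2e/\epsilon)^d$ centers, such that each $\x\in X$ can be assigned a center $\y$ with
\[
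\rho_0(S_\x\triangle S_\y)\leq2\epsilon,\qquad\|\x-\y\|_1\leq4d\epsilon .
\]
Subdivide the points assigned to $\y$ by a grid of cubes of side $\epsilon$. The cubes that are used lie in an $l^1$ ball of radius $5d\epsilon$, whose volume is $(10d\epsilon)^d/d!\leq(10e\epsilon)^d$. So there are at most $(10e)^d$ of them. We obtain a partition of $X$ into at most $e(d+1)(20e^2/\epsilon)^d$ cells, and any two points $\x,\z$ of one cell satisfy
\[
\rho_0(S_\x\triangle S_\z)\leq4\epsilon,\qquad\|\x-\z\|_\infty\leq\epsilon .
\]

Choose a point $\z$ in each cell. Let $E\subseteq L^2(\rho_0)$ be the span of all the functions $\w\mapsto\one_{S_\z}(\w)w_i$, $1\leq i\leq d+1$. Its dimension $m$ satisfies
\[
m\leq e(d+1)^2(20e^2/\epsilon)^d\leq(c_0/\epsilon)^d,\qquad c_0=80e^3 .
\]
If $\x$ is in the cell of $\z$, the function $\sigma(\w\cdot\tilde\x)-\one_{S_\z}(\w)\,\w\cdot\tilde\x$ vanishes outside $S_\x\triangle S_\z$. On that set its modulus is $|\w\cdot\tilde\x|\leq|\w\cdot(\tilde\x-\tilde\z)|\leq\epsilon$ for $\|\w\|_1\leq1$. Hence $\operatorname{dist}(\phi(\x),E)^2\leq4\epsilon^3$ for every $\x$. By the variational characterization of eigenvalues, $\sum_{j>m}\lambda_j\leq4\epsilon^3$, and so
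\[
\N(t)\leq(c_0/\epsilon)^d+4t\epsilon^3 .
\]
This also holds for $\epsilon>1$, because $\N(t)\leq t$. Take $\epsilon=c_0t^{-1/(d+3)}$.
\end{proof}

\subsection{Proof of Trainability}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Let $g_s=\nabla f(z_s)$. Since $\frac{d}{ds}\|g_s\|^2=-2\lb g_s,\nabla^2f(z_s)g_s\rb\leq0$, convexity gives for $s\leq t$
\[
\frac{d}{ds}\Big[s\big(f(z_s)-f(b)\big)+\frac12\|z_s-b\|^2\Big]
=f(z_s)-f(b)-\lb g_s,z_s-b\rb-s\|g_s\|^2\leq-s\|g_t\|^2 .
\]
Integration yields (\ref{eq:energy1}). To get (\ref{eq:energy2}), combine it with
\[
\frac t2\big(f(z_t)-f(b)\big)\leq\frac t2\|g_t\|\,\|z_t-b\|\leq\frac{t^2}2\|g_t\|^2+\frac18\|z_t-b\|^2 .\qedhere
\]
\end{proof}

\subsection{Estimating the Sampling Error}

\begin{proof}[Proof of Lemma \ref{lem:theta}]
We have $e^z-1-z\geq\theta(z)/3$. For $z\geq-1$ this follows from $e^z-1-z\geq z^2/2+z^3/6$, and for $z\leq-1$ convexity gives $e^z-1-z\geq|z|/e$. Take $z=\log(q'/q)$. Since $\E_Q[e^z]\leq1$,
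\[
KL(Q\|Q')=\E_Q[-z]\geq\E_Q[e^z-1-z]\geq\tfrac13\E_Q[\theta(z)].
\]
Next, $\sqrt{\theta(z)}$ is a concave increasing function of $|z|$ that vanishes at $0$, so it is subadditive. Thus $\theta(z-z')\leq2\theta(z)+2\theta(z')$. Apply the first claim with $Q=Q_*$ and $Q'=Q[a],Q[b]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:offset}]
\emph{Step 1: reduction to a linear class.}
Let $\Phi=(\phi,1)/\sqrt2\in L^2(\rho_0)\oplus\R$, so that $\|\Phi\|\leq1$. Write $f_u=\lb u,\Phi\rb$ and $\zeta=\E_{Q_*^{(n)}-Q_*}[\Phi]$. We have
\[
\ell_{a,b}=f_u\quad\text{and}\quad\lb\xi,a-b\rb=\lb\zeta,u\rb\qquad\text{for}\quad u=\sqrt2\,\Big(b-a,\ \log\frac{Z[b]}{Z[a]}\Big).
\]
As $\log Z$ is $1$-Lipschitz, $\|u\|\leq2\|a-b\|$. With $\kappa=1/72$, it follows that
\begin{equation}
\label{eq:Ylinear}
Y_t(A)\leq\sup_u\Big\{\lb\zeta,u\rb-4\kappa\Big(\E_{Q_*}[\one_A\theta(f_u)]+\frac{\|u\|^2}{t}\Big)\Big\}.
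\end{equation}
The kernel of $\Phi$ is $(k+1)/2$, a rank-one perturbation of $k/2$. So the eigenvalues $\tilde\lambda_j$ of $\E_{Q_*}[\Phi\otimes\Phi]$ satisfy $\tilde\lambda_{j+1}\leq\lambda_j$.

Let $h$ be the Huber function: $h(z)=z^2/2$ for $|z|\leq\kappa$, and $h(z)=\kappa|z|-\kappa^2/2$ otherwise. Define
\[
\tau=\frac{\kappa^2}{32}\min(t,n),\qquad F(u)=\E_{Q_*}[\one_Ah(f_u)]+\frac{\|u\|^2}{2\tau},\qquad G=\sup_u\big\{\lb\zeta,u\rb-F(u)\big\}.
\]

\emph{Step 2: the mean.} We claim that
\begin{equation}
\label{eq:meanG}
\E G\leq\frac{1+\N(\tau)+\tau Q_*(A^c)}{n}.
\end{equation}
The function $F$ is $C^1$ and $\tau^{-1}$-strongly convex, so $\nabla F$ has a $\tau$-Lipschitz inverse. Put $\bar\Phi=\Phi(\x_1)-\E_{Q_*}[\Phi]$ and define $\hat u,u'$ by
\[
\nabla F(\hat u)=\zeta,\qquad\nabla F(u')=\zeta-\bar\Phi/n .
\]
Then $\hat u$ attains $G$, the vector $u'$ is independent of $\x_1$, and $\|\hat u-u'\|\leq2\tau/n\leq\kappa/4$. By exchangeability of the samples,
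\begin{equation}
\label{eq:loo}
\E\lb\zeta,\hat u\rb=\E\lb\bar\Phi,\hat u\rb=\E\lb\bar\Phi,\hat u-u'\rb .
\end{equation}
The following objects are also independent of $\x_1$:
\[
S=\{\x\in A:|f_{u'}(\x)|\leq\kappa/2\},\qquad\Sigma_S=\E_{Q_*}[\one_S\,\Phi\otimes\Phi],\qquad M=\Sigma_S+\tau^{-1}I .
\]
On $S$, both $f_{\hat u}$ and $f_{u'}$ lie in the quadratic range of $h$. On $A\setminus S$ we use only that $h'$ is monotone. This gives
\[
\frac1n\lb\bar\Phi,\hat u-u'\rb=\lb\nabla F(\hat u)-\nabla F(u'),\hat u-u'\rb\geq\lb\hat u-u',M(\hat u-u')\rb .
\]
By the Cauchy--Schwarz inequality, $\lb\bar\Phi,\hat u-u'\rb\leq\frac1n\lb\bar\Phi,M^{-1}\bar\Phi\rb$. Averaging over $\x_1$ alone,
\begin{align*}
\E_{\x_1}\lb\bar\Phi,M^{-1}\bar\Phi\rb\leq\E_{Q_*}\lb\Phi,M^{-1}\Phi\rb
&\leq\operatorname{tr}(\Sigma_SM^{-1})+\tau Q_*(S^c)\\
&\leq1+\N(\tau)+\tau Q_*(A^c)+\tau Q_*(A\setminus S).
\end{align*}
In the last step we used that the eigenvalues of $\Sigma_S$ are at most $\tilde\lambda_j$, so the trace is at most $\sum_j\min(1,\tau\tilde\lambda_j)$.

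It remains to control the set $A\setminus S$, where curvature was lost. There $|f_{\hat u}|\geq\kappa/4$, so $h(f_{\hat u})\geq\kappa^2/32$. Hence
\[
\frac\tau nQ_*(A\setminus S)\leq\frac{32\tau}{\kappa^2n}F(\hat u)\leq F(\hat u).
\]
Inserting these bounds in (\ref{eq:loo}), we get
\[
\E\lb\zeta,\hat u\rb\leq\frac{1+\N(\tau)+\tau Q_*(A^c)}{n}+\E F(\hat u).
\]
Since $G=\lb\zeta,\hat u\rb-F(\hat u)$, this is (\ref{eq:meanG}).

\emph{Step 3: deviations.} For $y\geq1$ and an absolute constant $\Lambda$ to be chosen, set
\[
D_y=\frac1n\Big(\N(\tau)+y+y\tau Q_*(A^c)+\frac{\tau y^2}{n}\Big),\qquad r=\Lambda D_y,\qquad W=\sup_{F(u)\leq r}\lb\zeta,u\rb .
\]
If $F(u)\leq r$, then $|f_u|\leq\|u\|\leq\beta:=\sqrt{2\tau r}$. Since $z^2\leq2(1+|z|/\kappa)h(z)$, we also have
\[
\E_{Q_*}[f_u^2]\leq v:=2(1+\beta/\kappa)r+2\tau rQ_*(A^c).
\]
From $W\leq r+G$, from (\ref{eq:meanG}) and from the definition of $D_y$,
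\[
\E W\leq r+\frac r\Lambda,\qquad\frac{\beta y}{n}\leq r\sqrt{\frac2\Lambda},\qquad\frac{vy}{n}\leq2r^2\Big(\frac1\Lambda+\frac1\kappa\sqrt{\frac2\Lambda}\Big).
\]
Apply (\ref{eq:bousquet}) to the functions $f_u-\E_{Q_*}[f_u]$, which are bounded by $2\beta$. If $\Lambda$ is large enough, then $W\leq4r$ with probability at least $1-e^{-y}$. On this event,
\begin{equation}
\label{eq:allu}
\lb\zeta,u\rb\leq4F(u)+4r\qquad\text{for all }u .
\end{equation}
This is clear if $F(u)\leq r$. If $F(u)>r$, then $F(ru/F(u))\leq r$ by convexity and $F(0)=0$, so $\lb\zeta,u\rb\leq4F(u)$.

\emph{Step 4: rescaling.} Let $B=t/(\kappa\tau)=32\kappa^{-3}\max(1,t/n)$. We have $Bh(z/B)\leq\min(z^2/(2B),\kappa|z|)\leq\kappa\theta(z)$, and therefore
\[
BF(u/B)\leq\kappa\Big(\E_{Q_*}[\one_A\theta(f_u)]+\frac{\|u\|^2}{t}\Big).
\]
Apply (\ref{eq:allu}) to $u/B$, multiply by $B$, and use (\ref{eq:Ylinear}). For every $y\geq1$, with probability at least $1-e^{-y}$,
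\[
Y_t(A)\leq4\Lambda BD_y\leq\frac Cn\Big(\N_n(t)+y+ytQ_*(A^c)+\frac{ty^2}{n}\Big).
\]
Here we used $B\N(\tau)\leq C\N_n(t)$, $B\tau=t/\kappa$ and $By\leq C(y+ty^2/n)$. So $Y_t(A)$ is stochastically dominated by the right side evaluated at $y=1+\eta$, where $\eta$ is a standard exponential variable. The lemma follows from $\|1+\eta\|_{L^p}\leq2p$ and $\|(1+\eta)^2\|_{L^p}\leq9p^2$.
\end{proof}

\subsection{Proof of Generalization Ability}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $a=a_t^{(n)}$ and let $b$ be arbitrary. Inequality (\ref{eq:energy2}) for $L^{(n)}$ reads
\[
\frac32\big(\Err(a)-\Err(b)\big)+\frac{3}{8t}\|a-b\|^2\leq\frac{\|b-a_0\|^2}{2t}+\frac32\lb\xi,a-b\rb .
\]
By the definition of $Y_t(X)$ and Lemma \ref{lem:theta},
\[
\frac32\lb\xi,a-b\rb\leq\frac12\big(\Err(a)+\Err(b)\big)+\frac1{3t}\|a-b\|^2+\frac32Y_t(X).
\]
Together these give, for every sample and every $b$,
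\begin{equation}
\label{eq:master}
\Err\big(a_t^{(n)}\big)+\frac{\|a_t^{(n)}-b\|^2}{24t}\leq2\Err(b)+\frac{\|b-a_0\|^2}{2t}+\frac32Y_t(X).
\end{equation}
Lemma \ref{lem:offset} with $p=1$ gives the bound in expectation. By Markov's inequality, $Y_t(X)\leq e\|Y_t(X)\|_{L^p}$ with probability at least $1-e^{-p}\geq1-\delta$, which gives the bound in probability. For (\ref{eq:main}), let $b-a_0$ be the parameter of least norm that represents $V_*-V_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Condition (\ref{eq:range}) says that $1\leq T\leq n$, and we have $R^2/T=T^{d/(d+3)}/n=\Rate\geq1/n$. Apply (\ref{eq:main}) and Proposition \ref{prop:dim}. In the second case $T>n$, so
\[
\Delta_1(T)\leq CTn^{\frac d{d+3}-2}=CRn^{-\frac{d+6}{2d+6}}=CR^2/T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:track}]
Let $q_*,q_s$ be the densities of $Q_*,Q_s$ with respect to $P$. The sets $A_s=\{q_*\leq4q_s\}$ are deterministic. On $A_s^c$ we have $\sqrt{q_*}-\sqrt{q_s}\geq\sqrt{q_*}/2$, so
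\begin{equation}
\label{eq:As}
Q_*(A_s^c)\leq4H^2(Q_*,Q_s)\leq4\Err(a_s).
\end{equation}
Let $e_s=a_s^{(n)}-a_s$ and $\ell_s=\log(dQ_s^{(n)}/dQ_s)$. By Lemma \ref{lem:theta},
\[
\lb\nabla L(a_s^{(n)})-\nabla L(a_s),e_s\rb=KL(Q_s\|Q_s^{(n)})+KL(Q_s^{(n)}\|Q_s)\geq\frac13\E_{Q_s}[\theta(\ell_s)]\geq\frac1{12}\E_{Q_*}[\one_{A_s}\theta(\ell_s)].
\]
Consequently
\[
\frac12\frac{d}{ds}\|e_s\|^2\leq\lb\xi,e_s\rb-\frac1{12}\E_{Q_*}[\one_{A_s}\theta(\ell_s)]\leq\frac2{9t}\|e_s\|^2+Y_t(A_s).
\]
As $e_0=0$ and $2\exp(4/9)\leq4$, Gr\"onwall's inequality gives
\[
\sup_{s\leq t}\frac{\|e_s\|^2}{t}\leq U:=\frac4t\int_0^tY_t(A_s)\,ds .
\]
By Minkowski's inequality, Lemma \ref{lem:offset} and (\ref{eq:As}), $\|U\|_{L^p}\leq C\Gamma$.

Inequality (\ref{eq:master}) holds sample by sample and for any starting point. Apply it to the empirical flow on $[t/2,t]$ with $b=a_{t/2}$. Also apply (\ref{eq:energy2}) to the population flow on $[t,2t]$ with $b=a_t^{(n)}$. We obtain
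\[
\Err\big(a_t^{(n)}\big)\leq2\Err(a_{t/2})+U+\tfrac32Y_{t/2}(X),\qquad\Err(a_{2t})\leq\Err\big(a_t^{(n)}\big)+\tfrac13U .
\]
Markov's inequality for the $p$-th power of $U+\frac32Y_{t/2}(X)$ proves both bounds. Finally, if $Q_*=Q[b]$, convexity gives $\frac{d}{ds}\frac12\|a_s-b\|^2\leq-\Err(a_s)$. Hence $\int_0^\infty\Err(a_s)\,ds\leq\frac12\|a_0-b\|^2$.
\end{proof}

\subsection{Proof of Optimality}

The first lemma is an application of Assouad's method \cite{Tsy}.

\begin{lemma}
\label{lem:assouad}
Let $\psi_1,\dots,\psi_{2m}\in\HH$ have the same law under $P$. Suppose that $P$-almost everywhere they take values in $[0,1]$ and at most one of them is nonzero. Suppose also that $\|\sum_jc_j\psi_j\|_\HH^2\leq K\sum_jc_j^2$ for all real $c_j$. Then, with $\gamma=2m\,\E_P[\psi_1^2]$,
\[
\Mm\geq c\,\gamma\min\Big(\frac mn,\ \frac{R^2}{Km},\ 1\Big).
\]
\end{lemma}

\begin{proof}
Let $\alpha>0$ satisfy $\alpha^2=\min\big(\frac m{4n},\frac{R^2}{Km},1\big)$. For $s\in\{0,1\}^m$, let $Q^s$ be generated by the potential $-\alpha\sum_{j\leq m}\psi_{2j-s_j}$, whose norm is at most $R$. All these potentials have the same partition function $Z\in[1,e]$. After removing a $P$-null set, the sets $B_j=\{\psi_{2j-1}+\psi_{2j}>0\}$ are disjoint.

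If $s,s'$ differ only in coordinate $j$, then $Q^s,Q^{s'}$ differ only on $B_j$, and
\[
\eta:=H^2(Q^s,Q^{s'})=\frac2Z\,\E_P\big[(e^{\alpha\psi_1/2}-1)^2\big].
\]
Since $z/2\leq e^{z/2}-1\leq z$ on $[0,1]$ and $\gamma\leq1$, we have $\frac{\alpha^2\gamma}{4em}\leq\eta\leq\frac{\alpha^2}{m}\leq\frac1{4n}$. The total variation distance between the two laws of the sample is thus at most $\sqrt{n\eta}\leq1/2$.

For an estimator $\hat Q$, let $l_j(s)=\int_{B_j}\big(\sqrt{dQ^s}-\sqrt{d\hat Q}\big)^2$. Then $KL(Q^s\|\hat Q)\geq\sum_jl_j(s)$, and $l_j(s)+l_j(s')\geq\eta/2$ by the triangle inequality. So the expectations of $l_j(s)$ under $Q^s$ and of $l_j(s')$ under $Q^{s'}$ add up to at least $\eta/4$. Summing over $j$ and averaging over $s$ gives $\Mm\geq m\eta/8\geq\gamma\alpha^2/(32e)$.
\end{proof}

Next we construct the bumps. Fix an even $\psi_0\in C_c^\infty(-1,1)$ with $0\leq\psi_0\leq\psi_0(0)=1$ and nonnegative Fourier transform, for instance a normalized self-convolution of an even nonnegative bump. Then $\psi_0(z)=\int e^{i\omega z}\nu_0(\omega)\,d\omega$ for a Schwartz probability density $\nu_0$ with $\nu_0(0)>0$. Put $\psi(\x)=\prod_i\psi_0(x_i)$ and $\nu(\om)=\prod_i\nu_0(\omega_i)$. Divide $X$ into $q^d$ equal cubes with centers $\z_j$, and let $\psi_j(\x)=\psi(q(\x-\z_j))$. These functions have disjoint supports.

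\begin{lemma}
\label{lem:bumps}
The inequality $\|\sum_jc_j\psi_j\|_\HH^2\leq K\sum_jc_j^2$ holds with $K=C_d\,q^3$ if $\rho_0$ is uniform on the $l^1$ sphere, and with $K=Cd^4q^3$ for a suitable $\rho_0$.
\end{lemma}

\begin{proof}
Let $f=\sum_jc_j\psi_j$, $\nu_q=q^{-d}\nu(\cdot/q)$ and $J(\om)=\sum_jc_je^{-i\om\cdot\z_j}$. Then
\[
f(\x)=\int e^{i\om\cdot\x}\nu_q(\om)J(\om)\,d\om,\qquad\int|J|^2\nu_q\,d\om=\sum_{j,l}c_jc_l\,\psi\big(q(\z_j-\z_l)\big)=\sum_jc_j^2 .
\]
Use polar coordinates $\om=s\uu$ with $\|\uu\|_1=1$. Here $d\om=s^{d-1}ds\,d\mu(\uu)$, where $\mu$ is a multiple of the uniform measure on the $l^1$ sphere of $\R^d$. Fix $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and set
\[
g_\uu(z)=\operatorname{Re}\int_0^\infty e^{isz}\nu_q(s\uu)J(s\uu)s^{d-1}ds,\qquad G_\uu=(\chi g_\uu)'' .
\]
For $\x\in X$ we have $|\uu\cdot\x|\leq1$, so Taylor's formula gives
\begin{equation}
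\label{eq:ridge}
f(\x)=\int g_\uu(\uu\cdot\x)\,d\mu(\uu)=\int\!\!\int_{-2}^2G_\uu(\beta)\,\sigma(\uu\cdot\x-\beta)\,d\beta\,d\mu(\uu).
\end{equation}
Let $M(\uu)=\sup_{s>0}(1+s^4)s^{d-1}\nu(s\uu)$. Then $0<M\leq C_d$, and $(1+s^4)s^{d-1}\nu_q(s\uu)\leq q^3M(\uu)$. By Plancherel's theorem in one variable,
\[
\|G_\uu\|_2^2\leq C\int_0^\infty(1+s^4)\big|\nu_q(s\uu)J(s\uu)s^{d-1}\big|^2ds\leq Cq^3M(\uu)\int_0^\infty|J(s\uu)|^2\nu_q(s\uu)s^{d-1}ds .
\]
Therefore
\begin{equation}
\label{eq:G}
\int\frac{\|G_\uu\|_2^2}{M(\uu)}\,d\mu(\uu)\leq Cq^3\sum_jc_j^2 .
\end{equation}

The uniform distribution on the $l^1$ sphere of $\R^{d+1}$ is the law of $(\uu,-\beta)/(1+|\beta|)$, where $\uu$ is uniform and $\beta$ is independent with density $\frac d2(1+|\beta|)^{-d-1}$. By (\ref{eq:ridge}) and the homogeneity of $\sigma$, $f=V[a]$ for some $a$ with $|a|\leq C_d|G_\uu(\beta)|$. The first claim follows from (\ref{eq:G}) and $M\leq C_d$.

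For the second claim, let $\bar M=\int M\,d\mu$. Let $\rho_0$ be the law of $(\uu,-\beta)/3$, where $\uu\sim M\mu/\bar M$ and $\beta$ is independent and uniform on $[-2,2]$. Then $f=V[a]$ with $a=12\bar MG_\uu(\beta)/M(\uu)$, and (\ref{eq:G}) gives $\|a\|^2\leq C\bar Mq^3\sum_jc_j^2$. As $(1+s^4)s^{d-1}$ is increasing and $\nu$ vanishes at infinity,
\[
M(\uu)\leq\int_0^\infty(1+s^4)s^{d-1}|\uu\cdot\nabla\nu(s\uu)|\,ds .
\]
Integrate over $\uu$, and use $\|\om\|_1^3\leq d^2\sum_l|\omega_l|^3$ and the product form of $\nu$:
\[
\bar M\leq\sum_{i=1}^d\int\big(1+|\omega_i|\,\|\om\|_1^3\big)|\partial_i\nu(\om)|\,d\om\leq Cd^4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $N=nR^2$. By (\ref{eq:range}), $N\geq1$ and $\Rate=N^{d/(2d+3)}/n\leq1$. In each part we apply Lemma \ref{lem:assouad}.

1. Take $m=\lceil N^{d/(2d+3)}\rceil$, $q=\lceil(2m)^{1/d}\rceil$ and any $2m$ of the bumps. Then $\gamma=2mq^{-d}(\frac12\int\psi_0^2)^d\geq c_d$ and $K\leq C_dm^{3/d}$. Both $m/n$ and $R^2/(Km)\geq c_dN/(nm^{1+3/d})$ are at least $c_d\Rate$.

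2. We work in dimension $d_0$, and pad points and weights with zeros. Let $m_0=N^{d_0/(2d_0+3)}$. Then $m_0\geq N^{1/5}\geq c\,d_0^2$. Also $m_0/n\geq e^{-3/4}\Rate$: this is trivial if $d_0=d$, and otherwise $d_0\geq\log N$ gives $m_0\geq e^{-3/4}\sqrt N$.

Take $m=\lceil m_0/d_0^2\rceil\leq Cm_0/d_0^2$ and $q=\lceil(2m)^{1/d_0}\rceil\leq4m^{1/d_0}$. Let $\rho_0$ be the second distribution of Lemma \ref{lem:bumps}, and let $P$ be uniform on the centers of $2m$ bumps. Then $\gamma=1$ and $K\leq Cd_0^4m^{3/d_0}$. Since $N=m_0^{2+3/d_0}$, both $m/n$ and $R^2/(Km)$ are at least $c\,m_0/(nd_0^2)$.

3. Let $2m$ be the power of two in $[2\sqrt N,4\sqrt N)$. Let $\y_1,\dots,\y_{2m}\in X$ be the rows of a Hadamard matrix of order $2m$, padded with zeros, and let $P$ be uniform on them. Let $\rho_0$ be uniform on $\{(\pm\mathbf e_i,0):i\leq2m\}$. The parameter $\w\mapsto2\,\w\cdot(\y_j,0)$ represents $\psi_j(\x)=\y_j\cdot\x/(2m)$, and $\psi_j(\y_l)=\one_{j=l}$. These parameters are orthogonal with squared norm $4$. So $\gamma=1$ and $K=4$, and $\Mm\geq c\min(\sqrt N/n,1)\geq c\,\Rate$.
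\end{proof}

\subsection{Proof for the Stopping Rule}

\begin{proof}[Proof of Proposition \ref{prop:holdout}]
Choose deterministic $b$ and $t\in\mathcal T$ for which
\[
I=\Err(b)+\frac{\|b-a_0\|^2}{t}+\Delta_p(t)
\]
is at most three times the infimum in the statement. This is possible because rounding $t$ down to $\mathcal T$ costs at most a factor of two. Write $a^\circ=a_t^{(n)}$. By (\ref{eq:master}), with probability at least $1-e^{-p}$,
\begin{equation}
\label{eq:circ}
\Err(a^\circ)+\|a^\circ-b\|^2/t\leq CI .
\end{equation}

Condition on the training sample. Fix $a=a_s^{(n)}$ with $s\in\mathcal T$, and let $D=\|a-a^\circ\|$. Both $\ell_{a,a^\circ}$ and its centered version are bounded by $2D$. By Lemma \ref{lem:theta},
\[
\E_{Q_*}[\ell_{a,a^\circ}^2]\leq v:=6(1+2D)\big(\Err(a)+\Err(a^\circ)\big).
\]
By Bernstein's inequality, with probability at least $1-e^{-p}$,
\[
\Err(a)-\Err(a^\circ)-\big(\check L(a)-\check L(a^\circ)\big)\leq\sqrt{\frac{2vp}{n}}+\frac{2Dp}{3n}\leq\frac{\Err(a)+\Err(a^\circ)}{2}+\frac{(6+13D)p}{n}.
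\]
Since $(|\mathcal T|+1)e^{-p}\leq\delta$, with probability at least $1-\delta$ this holds for all $s\in\mathcal T$, together with (\ref{eq:circ}). Take $s=\hat T$. The definition of $\hat T$ and the bound $D\leq\|a-a_0\|+\|a^\circ-a_0\|$ give
\[
\Err\big(a_{\hat T}^{(n)}\big)\leq3\Err(a^\circ)+\frac{12p}{n}+\frac{52p}{n}\|a^\circ-a_0\| .
\]
The right side is at most $CI$, by (\ref{eq:circ}) and
\[
\frac pn\|a^\circ-a_0\|\leq\frac{\|a^\circ-b\|^2+\|b-a_0\|^2}{t}+\frac{tp^2}{2n^2}.
\]
The last claim follows by evaluating the infimum at the time $T$ of Corollary \ref{cor:rate}.
\end{proof}

\subsection{Proof of Memorization}

\begin{proof}[Proof of Proposition \ref{prop:memo}]
Almost surely all samples lie in the support of $P$. Given $\epsilon>0$, let $Q'$ be the average over $i$ of $P$ conditioned on $\{\|\x-\x_i\|_\infty\leq\epsilon\}$. It has a bounded density, so $KL(Q'\|P)<\infty$. Since $\phi$ is $1$-Lipschitz for the $l^\infty$ norm, $\|\E_{Q_*^{(n)}-Q'}[\phi]\|\leq\epsilon$. Thus for every $a$,
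\[
L^{(n)}(a)=KL\big(Q'\|Q[a]\big)-KL(Q'\|P)+\big\lb a,\E_{Q_*^{(n)}-Q'}[\phi]\big\rb\geq-KL(Q'\|P)-\epsilon\|a\| .
\]
Insert this in (\ref{eq:energy1}) with $b=0$, and use $L^{(n)}(0)=0$ and $t\epsilon\|a\|\leq\frac12\|a\|^2+\frac12t^2\epsilon^2$:
\[
\big\|\E_{Q_*^{(n)}-Q_t^{(n)}}[\phi]\big\|^2=\big\|\nabla L^{(n)}(a_t^{(n)})\big\|^2\leq\frac{\|a_0\|^2}{t^2}+\frac{2KL(Q'\|P)}{t}+\epsilon^2 .
\]
Let $t\to\infty$ and then $\epsilon\to0$. We get $\E_{Q_t^{(n)}}[V]\to\E_{Q_*^{(n)}}[V]$ for all $V\in\HH$, and by density for all continuous $V$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We draw two conclusions.
\begin{itemize}
\item Although the bias potential model eventually memorizes its samples, its trajectory first passes through a minimax optimal estimator. Neither explicit regularization nor a different training rule can improve the worst-case rate.
\item A fast rate does not require the trajectory to stay in a region where the loss is nearly quadratic. Curvature is lost only on a set whose probability is controlled by the error itself, and this loss enters the estimate with a factor $t/n$. For this reason the constants do not depend on $R$.
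\end{itemize}

\noindent
Several questions are not settled here.
\begin{itemize}
\item Intermediate dimensions

Our upper and lower bounds agree up to a constant when $d$ is fixed and when $d\geq4R\sqrt n$. In between they differ by a factor of order at most $\min(d,\log(enR^2))^2$.

\item Very large potentials

When $n<R^{2+6/d}$, our stopping time exceeds $n$. The bound of Corollary \ref{cor:rate} still improves on $R/\sqrt n$ there, but we do not claim that it is sharp.

\item Other models

The proofs use convexity and the fact that $L^{(n)}-L$ is linear in the parameter. The first property fails when the features are trained, and the second fails for the forward objective $L^+$ of \cite{YE}.
\end{itemize}

\end{document}
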